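# Limits of clock management for broadcast Sum-Weight averaging on locally dense networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BWGossip algorithm of Iutzeler, Ciblat and Hachem averages the values of $N$ sensors by broadcasts without feedback. Its authors observed numerically that it can be accelerated by changing only the order in which the sensors wake up. We study how far this can raise the asymptotic decay exponent of the squared error per broadcast. If all degrees are below $\Delta$, no order exceeds $O(\log\Delta/N)$, for almost every initial vector. Our constructions concern *thick* networks, which consist of large, locally well-connected cliques. On every undirected thick network, an order depending on the data attains this ceiling up to an absolute factor, whatever the spectral gap. On every thick network, directed or not, a periodic order independent of the data attains $\Omega(\log\Delta/N^2)$. For sensors on a line with a large fixed range, a periodic order attains $\Omega(1/(N\log N))$, whereas fixed Poisson clocks have mean-square exponent $O(N^{-3})$. Random Geometric Graphs of radius $\sqrt{r_0\log N/N}$ with $r_0>5$ also show a polynomial gain, and a directed example shows an exponential one. The orders are designed centrally, and we give no bound on their transients or periods.

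## I. Introduction

Sum-Weight algorithms [2], [3] let a sensor network compute an average through one-way messages. Each sensor holds a sum and a weight, shares both with its neighbors, and uses their ratio as its estimate. Iutzeler, Ciblat and Hachem [1] proved that, under i.i.d. updates, the squared error decays along a sequence of random times with exponent at least an explicit constant $\kappa$. They also introduced a broadcast algorithm of this type, BWGossip.

In Section IV-B of [1], they suggest managing the clocks. Sensor $i$ wakes up at rate $\alpha+(1-\alpha)w_i$, where $w_i$ is its weight. The update rule and the total broadcast rate are untouched, so only the wake-up order changes. Their simulations show a gain, which they leave unproved. Later work has sharpened the analysis of random updates [4]–[6]. To our knowledge, it has not addressed how much can be gained from the order alone.

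One might expect little, since every broadcast spreads mass equally in all directions and diffusion is slow on large geometric networks. The goal of this paper is to show that the gain in the asymptotic exponent can be very large, and to bound it. We work on thick networks, defined in Section II-D, and write $\Delta-1$ for the largest degree.

- On an undirected thick network, for almost every initial vector, the best exponent over all orders lies between $\log\Delta/(40N)$ and $5\log\Delta/N$. Neither the diameter nor the bottlenecks matter.
- On any thick network, one periodic order has exponent at least $\log\Delta/(40N^2)$ for all initial vectors.
- When the cliques form a line and the degrees are bounded, a periodic order comes within a factor $O(\log N)$ of the ceiling. On Random Geometric Graphs with $r_0>5$, a periodic order reaches $N^{-3/2}$ up to a logarithm. Fixed Poisson clocks are limited there to $N^{-2}$ in mean square, also up to a logarithm.

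These are existence results about asymptotic rates. They are not practical protocols.

Section II gives the model and the assumptions. Section III constructs the orders and proves the main theorems. Section IV applies them to three families of networks. Section V compares them with earlier work, and Section VI concludes.

## II. Model and Assumptions

### A. Network model

The network is a strongly connected directed graph $G=(V,E)$ with $N\ge2$ nodes. Node $i$ has $d_i$ out-neighbors, and $\bar{\mathcal N}_i$ is the set formed by them and by $i$. The largest in-degree or out-degree is $\Delta-1$.

Let $\Pi_{ij}=1/(d_i+1)$ for $j\in\bar{\mathcal N}_i$ and $\Pi_{ij}=0$ otherwise. We write $\Pi(i,X)=\sum_{j\in X}\Pi_{ij}$. The Laplacian is $L=\operatorname{diag}(d_i+1)(I-\Pi)$.

### B. BWGossip and wake-up orders

A node $i$ that wakes up divides its pair $(s_i,w_i)$ equally among $\bar{\mathcal N}_i$. The update matrix is
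$$K_i=I-e_ie_i^{\mathrm T}(I-\Pi).$$
An *order* is a sequence $i_1,i_2,\dots$ of nodes. With $P(t)=K_{i_1}\cdots K_{i_t}$, the algorithm reads
$$s(t)^{\mathrm T}=x(0)^{\mathrm T}P(t),\qquad w(t)^{\mathrm T}=\mathbf 1^{\mathrm T}P(t),\qquad x_i(t)=s_i(t)/w_i(t).$$
Let $x_{ave}$ be the mean of $x(0)$, and let $\mathrm{SE}(t)=\|x(t)-x_{ave}\mathbf 1\|_2^2$. The *exponent* of the order at $x(0)$ is
$$\gamma=\liminf_{t\to\infty}-\frac1t\log \mathrm{SE}(t).$$
The vector $z(t)=s(t)-x_{ave}w(t)$ has zero sum and satisfies
$$z(t)^{\mathrm T}=z(0)^{\mathrm T}P(t),\qquad \frac{\|z(t)\|_2^2}{N^2}\le \mathrm{SE}(t)\le\frac{\|z(t)\|_2^2}{\min_iw_i(t)^2}.\tag{1}$$

### C. Notations for the averaging dynamics

We mostly let $K_i$ act on a column vector $y$. It then *updates* node $i$, replacing $y_i$ by the local average $(\Pi y)_i$.

A *word* $W$ is a finite product of matrices $K_i$, and $|W|$ is the number of factors. It is a word *in $U$* if all its indices lie in $U$. A *sweep* of $X$ updates each node of $X$ once.

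Words are invertible and fix $\mathbf 1$. They increase neither $\|y\|=\max_i|y_i|$ nor $\operatorname{osc}(y)=\max_i y_i-\min_i y_i$. A word in $U$ preserves the space $\mathbb R^U$ of vectors that vanish outside $U$.

The indicator of $X$ is $1_X$, and $y^\pm$ are the positive and negative parts of $y$. Products and estimates of vectors are entrywise.

### D. Assumptions on the network

For sets of nodes, write $Q\to Q'$ if $Q'\subset\bar{\mathcal N}_v$ for every $v\in Q$. Fix $\beta\in(0,1]$ and an integer $h\ge1$. The network is *thick* if the following conditions hold.

**(T1)** $V$ is partitioned into *cells*. Each cell $Q$ satisfies $Q\to Q$ and $|Q|\ge\beta\Delta$.

**(T2)** If an edge goes from a cell $Q$ to a cell $Q'$, there is a chain of cells $Q=Q_0\to Q_1\to\dots\to Q_h=Q'$, with repetitions allowed.

**(T3)** $\Delta\ge\Delta_0(\beta,h)$, a sufficiently large constant that does not depend on $N$.

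For example, take any connected undirected graph of bounded degree. Replace each vertex by a clique of a large fixed size and each edge by a complete bipartite graph. The result is thick, so thickness allows very poor global connectivity.

One of our results also uses a geometric assumption. Together with (T1), it implies (T2).

**(G)** The cells are indexed by $\{1,\dots,a\}\times\{1,\dots,b\}$ with $a\le b$. We have $Q\to Q'$ whenever the indices are at $\ell_1$-distance one. No edge joins cells at $\ell_1$-distance more than $h$.

A *region* is a nonempty union of cells. It is *connected* if each of its cells is joined to every other by a chain of arrows inside the region. By (T2), $V$ is connected.

We fix the constants
$$C_0=h\beta^{-h-1},\qquad M=17C_0^2,\qquad \rho=\frac{\beta}{128C_0^2},\qquad\theta=\frac{\rho\beta}4,$$
and we put $\delta=\Delta^{-1/10}$. Constants written $c>0$ or hidden in $O(\cdot)$ depend only on $\beta$ and $h$. By (T3), $\delta$ is small compared with any of them. The symbol $C_G$ denotes a number that may depend on the whole graph and may change from line to line.

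## III. Mathematical results

The construction rests on the following idea. Suppose that every neighborhood contains many positive and many negative entries of comparable size. By choosing which of them to update, we can control all local averages at once. We use this control to write a smaller copy of the same pattern, and then we repeat. Creating the first pattern may take a long time, but this does not affect the exponent.

In Sections III-A to III-C, the network is thick.

### A. Preliminary results

The next four lemmas are proved in Appendix A. Let $(\xi_t)$ be the Markov chain with transition matrix $\Pi$.

**Lemma 1.** *Let $X\subsetneq V$, and let $T$ be the exit time from $X$. Repeated sweeps of $X$ converge to a matrix $H_X$. We have $H_Xy=y$ outside $X$, and for $v\in X$,*
$$(H_Xy)_v=\mathbb E_v[y_{\xi_T}]=\mathbb E_v\sum_{t<T}g_{\xi_t},\qquad g=\Pi(y1_{V\setminus X}).$$
*If $\Pi(v,X)\le q<1$ for all $v\in X$, then $\mathbb E_vT\le1/(1-q)$, and each sweep multiplies $\|y-H_Xy\|$ by at most $q$.*

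Applying $H_X$ is called *relaxing* $X$, and $g$ is called the *source*.

**Lemma 2.** *Let $R$ be a region, and let $F\subset R$ contain at least $\alpha\Delta>0$ nodes of each cell of $R$. Put $T_F=\min\{t\ge1:\xi_t\in F\}$. From any starting node, the expected number of times $t<T_F$ with $\Pi(\xi_t,R)>0$ is at most $h\beta^{1-h}/\alpha$.*

The third lemma is a standard combination of randomized rounding [19] and the Lovász Local Lemma [18].

**Lemma 3.** *Let $(\omega_u)_{u\in V}$ be independent random variables. Consider at most $\Delta$ random vectors $\zeta$, where each $\zeta_u$ is a function of $\omega_u$ and $|\zeta_u|\le2M$. With positive probability, all of them satisfy, for every cell $Q$ and every region $R$,*
$$\Big|\sum_{u\in Q}(\zeta_u-\mathbb E\zeta_u)\Big|\le\delta^3\Delta,\qquad \Pi(\zeta1_R)=\Pi\big((\mathbb E\zeta)1_R\big)+O(\delta^3).$$

Place each node in one of four disjoint classes $A,B,A',B'$, with probability $\rho$ for each class, or else in none. By Lemma 3, we can fix the classes so that
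$$|A\cap Q|=\rho|Q|+O(\delta^3\Delta),\qquad\Pi1_{A\cap R}=\rho\,\Pi1_R+O(\delta^3)\tag{2}$$
for all cells and regions, and likewise for $B,A',B'$.

**Lemma 4.** *Let $U$ be a connected region, $\mathcal E\subset\mathbb R^U$ a subspace, and $S\subset U$ a set with $1\le|S|\le\dim\mathcal E$. There is a word $W$ in $U$ such that $y\mapsto(Wy)|_S$ maps $\mathcal E$ onto $\mathbb R^S$.*

### B. Analysis of charged vectors

Fix a connected region $U$ and a region $R\subset U$. A vector $y\in\mathbb R^U$ is *charged on $R$ at scale $\sigma>0$* if
$$\|y\|<M\sigma,\qquad y>\sigma\text{ on }A\cap R,\qquad y<-\sigma\text{ on }B\cap R,$$
or if the same holds with $(A',B')$ in place of $(A,B)$. This condition is open in $\mathbb R^U$. We first charge a single cell.

**Lemma 5.** *Let $Q$ be a cell of $U$.*

*(a) If $U=V$ and $y$ is not constant, there are a word $W$ and reals $\alpha\ne0$, $\alpha'$ such that $\alpha Wy+\alpha'\mathbf 1$ is charged on $Q$.*

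*(b) Every subspace of $\mathbb R^U$ of dimension at least $\Delta$ contains a vector $y$ such that $Wy$ is charged on $Q$ at scale $1$, for some word $W$ in $U$.*

*Proof.* Relaxations are limits of words, and being charged is an open condition. We may therefore use relaxations as if they were words. Put $S=(A\cup B)\cap Q$, so that $|S|\le\Delta$.

For (b), Lemma 4 provides a vector and a word that produce the value $2$ on $A\cap Q$ and $-2$ on $B\cap Q$. It remains to relax $U\setminus S$.

For (a), let $\tilde\Pi(u,u')=\mathbb P_u[\xi_{T_Q}=u']$ for $u,u'\in Q$. Then
$$1/\Delta\le\tilde\Pi(u,u')\le C_0/\Delta.\tag{3}$$
The lower bound comes from the first step. The upper bound follows from Lemma 2 with $F=R=Q$, since no entry of $\Pi$ exceeds $1/(\beta\Delta)$.

Choose distinct nodes $u_0,u_1\in Q\setminus S$, and put $Q^\circ=Q\setminus\{u_0,u_1\}$. By Lemma 4 applied to the span of $y$ and $\mathbf 1$, some word gives these two nodes different values. Relax $V\setminus\{u_0,u_1\}$. After an affine normalization, we obtain $f\in[0,1]^V$ with $f_{u_0}=0$ and $f_{u_1}=1$.

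Let $\mu$ and $\omega$ be the minimum and the oscillation of $f$ on $Q^\circ$. We may assume $\mu\le1/2$, by passing to $1-f$ and exchanging $u_0,u_1$ if necessary.

On $Q^\circ$ we have $f=\tilde\Pi f$. Up to a term independent of $u\in Q^\circ$, the value $f_u$ therefore equals
$$\sum_{u'\in Q^\circ}\Big(\tilde\Pi(u,u')-\frac1\Delta\Big)(f_{u'}-\mu)+\Big[(1-\mu)\tilde\Pi(u,u_1)-\mu\tilde\Pi(u,u_0)\Big].$$
By (3), the sum lies in $[0,(1-\beta/2)\omega]$, and the bracket lies in a fixed interval of length $C_0/\Delta$. Hence $\omega\le2C_0/(\beta\Delta)$.

Put $j=|B\cap Q|$ and $\sigma=1/(16C_0j)$. By (2), $1\le j\le2\rho\Delta$, so $\omega\le\sigma/2$. Now relax every node except $u_1$ and those of $B\cap Q$. By (3), the chain started in $A\cap Q$ hits $u_1$ before $B\cap Q$ with a probability in
$$\big[1/(2C_0j),\,C_0/j\big]=\big[8\sigma,\,16C_0^2\sigma\big].$$
After we subtract the constant $\mu+2\sigma$, the new values lie in $[2\sigma,16C_0^2\sigma]$ on $A\cap Q$ and in $[-2\sigma,-3\sigma/2]$ on $B\cap Q$. Relaxing $V\setminus S$ gives a vector charged on $Q$ at scale $\sigma$. ∎

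Let $R^+$ be the union of the cells $Q\subset U$ such that $Q\to Q'$ for some cell $Q'\subset R$. It contains $R$, and it is strictly larger unless $R=U$. The next lemma spreads the pattern and shrinks it at the same time.

**Lemma 6.** *Let $y$ be charged on $R$ at scale $\sigma$. There is a word $W$ in $U$ such that $Wy$ is charged on $R^+$ at scale $\theta\sigma$. Its length is at most $C_G$, and it is $O(|U|)$ if $R=U$.*

*Proof.* Assume that $\sigma=1$ and that the classes in use are $(A,B)$. Select each $u\in(A\cup B)\cap R$ independently with probability $1/|y_u|$. The selected nodes of $A$ form $F_0$. Each selected node of $B$ goes to $F_1$ or $F_2$ according to a fair coin.

Put $\nu=\Pi1_R$, and note that $\beta\le\nu\le1$ on $R^+$. By Lemma 3 and (2), we can fix an outcome for which
$$\Pi(y1_{F_0})=\rho\nu+O(\delta^3),\qquad\Pi(y1_{F_k})=-\tfrac12\rho\nu+O(\delta^3)\quad(k=1,2),\tag{4}$$
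and for which $|F_0\cap Q|\ge\rho\beta\Delta/(2M)$ in every cell of $R$.

Put $\eta=\rho\beta/20$, so that $3\rho^2\le\eta/2$. We sweep four sets in turn, always writing $y$ for the current vector.

*Step 0.* Let $X_0=U\setminus(F_0\cup F_1\cup F_2)$. By (4), the source is $O(\delta^3)$. It vanishes wherever $\nu=0$. Lemmas 1 and 2, with $F=F_0$, give $H_{X_0}y=O(\delta^3)$ on $X_0$. Sweep until $|y|\le\eta/2$ on $X_0$.

This takes at most $C_G$ updates, since $\|y\|<M$ and there are finitely many possible sets $X_0$. If $R=U$, then $\Pi(v,X_0)\le1-\rho\beta/(2M)$ on $U$, so $O(1)$ sweeps suffice.

The remaining three sets are
$$X_1=F_1\cup(A'\cap R^+),\qquad X_2=F_0\cup(B'\cap R^+),\qquad X_3=F_2.$$
They are disjoint subsets of $R^+$. By (2), $\Pi(v,X_k)\le3\rho\le1/10$ for every $v$. For each of them, $O(1)$ sweeps therefore bring $y$ within $\eta$ of its relaxation, and $1\le\mathbb E_vT\le10/9$ on the set.

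*Step 1.* The source for $X_1$ comes from $F_0$, $F_2$ and part of $X_0$. It is within $\eta$ of $\rho\nu/2$. After the sweeps, $\theta<y\le\rho$ on $X_1$.

*Step 2.* The source for $X_2$ comes from $F_2$, $X_1$ and part of $X_0$. The set $X_1$ contributes at most $3\rho^2$, so the source is within $2\eta$ of $-\rho\nu/2$. After the sweeps, $\theta<-y\le\rho$ on $X_2$.

*Step 3.* The source for $X_3$ is at most $6\rho^2+\eta/2\le2\eta$ in absolute value. After the sweeps, $|y|\le\rho$ on $X_3$.

We now have $\|y\|\le\rho<M\theta$. Thus $y$ is charged on $R^+$ at scale $\theta$, with the classes $(A',B')$. ∎

### C. Analysis of balanced vectors

On the whole network, Lemma 6 gains a constant factor in $O(N)$ updates. To match the ceiling, we need to gain a power of $\Delta$. Call $y$ *balanced* if $\|y\|\le M$ and, for some $m\ge\rho$,
$$\|\Pi y^+-m\mathbf 1\|\le\delta^2,\qquad\|\Pi y^--m\mathbf 1\|\le\delta^2.$$

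**Lemma 7.** *(a) If $y$ is charged on $V$ at scale $\sigma$, then $Wy/\sigma$ is balanced for some word $W$ of length at most $C_G$.*

*(b) If $y$ is balanced, then $Wy/\delta$ is balanced for some word $W$ of length at most $8N$ that contains every node.*

*Proof.* For (a), continue Step 0 above until $y=O(\delta^3)$ on $X_0$. Then (4) gives $\Pi y^\pm=\rho\mathbf 1+O(\delta^3)$.

For (b), we use one sweep to write a new pattern, and then we correct its errors.

*Choice of the sweep.* Put $f(t)=\sin2\pi t$ and $\psi(t)=f(t)-\int_0^tf$, so that $\psi(0)=\psi(1)=0$. Give the nodes independent times $\tau_u\in[0,1]$ with
$$\mathbb P[\tau_u\ge t]=1-t+\frac{\delta}{2m}\operatorname{sgn}(y_u)\,\psi(t).$$
The density $p_u$ of $\tau_u$ is $1+O(\delta)$. Define
$$\phi_u=f(\tau_u),\qquad\zeta_u(t)=y_u1_{\{\tau_u\ge t\}}+\delta\phi_u1_{\{\tau_u<t\}}.$$
Then
$$\mathbb E\zeta_u(t)=(1-t)y_u+\frac\delta{2m}\psi(t)|y_u|+\delta\int_0^tf+O(\delta^2).$$
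Since $y$ is balanced, this gives $\Pi\,\mathbb E\zeta(t)=\delta f(t)\mathbf 1+O(\delta^2)$.

For the correction we also need
$$\chi_u=\frac{(1-\sqrt\delta)\,\phi_u}{p_u(\tau_u)}\,1_{\{|\phi_u|\ge\delta^{1/3}\}}.$$
The density cancels in expectations. Hence $\mathbb E\chi_u^+=\mathbb E\chi_u^-=m'$, where $m'\ge1/4$ does not depend on $u$.

Apply Lemma 3 to $\chi^\pm$, to $1_{\{|\phi|<\delta^{1/3}\}}$, and to $\zeta(t)$ and $1_{\{\tau<t\}}$ for all multiples $t\in[0,1]$ of $1/(3\lceil\delta^{-3}\rceil)$. There are $O(\delta^{-3})$ such vectors, which is fewer than $\Delta$. Fix a good outcome with distinct times.

Each interval of this grid contains the times of an $O(\delta^3)$ fraction of every neighborhood. Each third of $[0,1]$ contains those of at most half of it. Consequently,
$$\Pi\zeta(t)=\delta f(t)\mathbf 1+O(\delta^2)\qquad\text{for all }t\in[0,1].\tag{5}$$

*Effect of the sweep.* Update the nodes by increasing $\tau_u$, and write the new value of $u$ as $\delta\phi_u+\varepsilon_u$. Just before $v$ is updated, the current vector is $\zeta(\tau_v)+\varepsilon1_{\{\tau<\tau_v\}}$. By (5),
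$$|\varepsilon_v|\le O(\delta^2)+\sum_{u:\,\tau_u<\tau_v}\Pi_{vu}|\varepsilon_u|.$$
Let $D_k$ be the largest $|\varepsilon_u|$ with $\tau_u\le k/3$, and put $D_0=0$. Then $D_k\le O(\delta^2)+D_{k-1}+D_k/2$, so $D_3=O(\delta^2)$. After division by $\delta$, the new vector is $y'=\phi+O(\delta)$.

*Correction.* If $\chi_u\ne0$, then
$$\chi_u/y_u'=1-\sqrt\delta+O(\delta^{2/3})\in[1-2\sqrt\delta,\,1].$$
Put each such node in a set $F$, independently and with this probability, and let $X=V\setminus F$. The expectation of $(y')^\pm1_F$ is $\chi^\pm$. A second application of Lemma 3 gives an outcome with
$$\Pi\big((y')^\pm1_F\big)=m'\mathbf 1+O(\delta^3),\qquad\Pi1_X=O(\delta^{1/3}).$$
The source for $X$ is thus $O(\delta^3)$. By Lemma 1, seven sweeps of $X$ reduce the values on $X$ to $O(\delta^{7/3})$. The resulting vector is balanced, and at most $8N$ updates were used. ∎

Combining Lemmas 5 to 7 gives the result on which our orders are built.

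**Proposition 1.** *(a) For every $y$, there is a sequence of nodes such that, for all $t$,*
$$\operatorname{osc}(K_{i_t}\cdots K_{i_1}y)\le C_G\,\delta^{t/(8N)}\operatorname{osc}(y).$$
*It eventually consists of blocks of length at most $8N$, each containing every node.*

*(b) Let $U$ be a connected region. Every subspace of $\mathbb R^U$ of dimension at least $\Delta$ contains some $y\ne0$ for which a sequence of nodes of $U$ gives, for all $t$,*
$$\|K_{i_t}\cdots K_{i_1}y\|\le C_G\,e^{-ct/|U|}\|y\|.$$

*Proof.* For (a), constant vectors are trivial, so assume $\min y=0$ and $\max y=1$. These vectors form a compact set, and being charged is an open condition. Finitely many choices of word, affine map and scale in Lemma 5(a) therefore serve for all of them.

At most $N$ applications of Lemma 6 then charge $V$, and Lemma 7(a) gives a balanced vector. So far we have used at most $C_G$ updates and one of finitely many normalizations. Iterating Lemma 7(b) proves (a).

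For (b), it suffices to treat subspaces of dimension exactly $\Delta$, which also form a compact set. A word given by Lemma 5(b) for one subspace works for all nearby ones, so its length can be bounded by $C_G$. The chosen vector satisfies $\|y\|\ge\|Wy\|>1$. Now iterate Lemma 6. Once $R=U$, each application gains a factor $\theta$ in $O(|U|)$ updates. ∎

### D. Final results

We first pass from words to the estimates of the sensors.

**Lemma 8.** *(a) Suppose that an order eventually consists of blocks of bounded length, each containing every node. Then $\inf_{i,t}w_i(t)>0$.*

*(b) Suppose that a word $W$ satisfies $\operatorname{osc}(Wy)\le\varepsilon\operatorname{osc}(y)$ for all $y$, with $\varepsilon<1$. Then some periodic order has $\gamma\ge2\log(1/\varepsilon)/(|W|+N)$ for every $x(0)$.*

*Proof.* (a) Let $\ell$ bound the block length. The product over a block is positive on the diagonal and on every edge. For large $t$, the last $(N+1)\ell$ updates contain $N$ full blocks. Their product is therefore positive, with entries at least $\Delta^{-(N+1)\ell}$. The claim follows because the weights are positive and sum to $N$.

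(b) Multiply $W$ by one sweep of $V$, and write the result as $W'=K_{i_1}\cdots K_{i_\ell}$. Repeat the order $i_1,\dots,i_\ell$. Since $z(0)$ has zero sum,
$$|z_j(k\ell)|=|z(0)^{\mathrm T}(W')^ke_j|\le\|z(0)\|_1\,\varepsilon^k.$$
The norm $\|z(t)\|_1$ never increases, so (a) and (1) finish the proof. ∎

#### 1) Result on all orders

The following ceiling does not require thickness. Its proof is the volume argument of Dettmann, Jungers and Mason [12], combined with the Cartier–Foata normal form for partially commuting factors [17].

**Theorem 1.** *On any strongly connected network, for Lebesgue-almost every $x(0)$, every order satisfies*
$$\gamma\le\frac{2\log(2e\Delta^2)}{N-1}.$$
*This includes orders chosen with knowledge of $x(0)$.*

*Proof.* Say that two nodes conflict if they are equal or joined by an edge in either direction. A node conflicts with at most $2\Delta$ nodes, and the matrices of non-conflicting nodes commute.

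In a word of length $t$, define the level of a factor as one plus the largest level of an earlier conflicting factor, or as $1$ if there is none. Sorting the factors by level does not change the product. The product is thus determined by the sets of nodes at each level.

Assign each factor above level $1$ to a conflicting factor at the previous level. Encode the first level with $N$ bits. Then, level by level, use $2\Delta$ bits per factor to list the factors assigned to it. This string has length $N+2\Delta t$ and exactly $t$ ones. The number of distinct products is therefore at most
$$\binom{N+2\Delta t}{t}\le e^N(2e\Delta)^t.$$

On the $(N-1)$-dimensional space of zero-sum row vectors, $K_i$ has determinant $1/(d_i+1)\ge1/\Delta$. By (1), the set of $z(0)$ for which some order gives $\mathrm{SE}(t)\le e^{-\alpha t}$ has volume at most
$$C_G\,(2e\Delta^2)^t\,e^{-\alpha t(N-1)/2}.$$
This is summable in $t$ whenever $\alpha$ exceeds the stated bound. The Borel–Cantelli lemma concludes the proof. ∎

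#### 2) Result on data-dependent orders

**Theorem 2.** *On an undirected thick network, every $x(0)$ admits an order with $\gamma\ge\log\Delta/(40N)$. Hence, for almost every $x(0)$,*
$$\frac{\log\Delta}{40N}\ \le\ \sup_{\text{orders}}\gamma\ \le\ \frac{5\log\Delta}{N}.$$

*Proof.* Here $L$ is symmetric and its range is the space of zero-sum vectors, so $z(0)=Ly$ for some $y$. From $K_i=I-e_ie_i^{\mathrm T}L/(d_i+1)$ we get $K_i^{\mathrm T}L=LK_i$. It follows that
$$z(t)=LK_{i_t}\cdots K_{i_1}y.$$
Use the order of Proposition 1(a). Since $L\mathbf 1=0$, we obtain $\|z(t)\|\le C_G\Delta^{-t/(80N)}\operatorname{osc}(y)$. Lemma 8(a) and (1) give the lower bound. The upper bound follows from Theorem 1, because $N\ge\Delta\ge\Delta_0$. ∎

The order in Theorem 2 uses all the initial values. Its role is to show that the ceiling is sharp. The orders in the next theorem use only the graph.

#### 3) Result on periodic orders

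**Theorem 3.** *Let the network be thick, directed or not.*

*(a) There is a periodic order such that $\gamma\ge\log\Delta/(40N^2)$ for every $x(0)$.*

*(b) If (G) also holds, there is a periodic order such that, for every $x(0)$,*
$$\gamma\ge\frac{c}{N\Delta\,a\,(1+\log(b/a))}.$$

*Proof of (a).* Fix $t$, and put $W_0=I$. For $j=1,\dots,N-1$, apply Proposition 1(a) to $W_{j-1}e_j$. Multiply $W_{j-1}$ on the left by the resulting word of length $t$ to obtain $W_j$.

Words do not increase oscillations. Hence $W=W_{N-1}$ satisfies $\operatorname{osc}(We_j)\le C_G\delta^{t/(8N)}$ for all $j<N$. These $e_j$ form a basis together with $\mathbf 1$, so Lemma 8(b) applies with $\varepsilon=C_G\delta^{t/(8N)}$ and $|W|=(N-1)t$. As $t\to\infty$, its bound tends to $\log\Delta/(40N(N-1))$. A large finite $t$ therefore suffices.

*Proof of (b).* We treat most vectors inside small regions, following the nested dissection scheme of George [16].

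Fix $n\ge1$. Say that a word $W$ *erases* an orthonormal family if $\|Wy\|\le e^{-n}$ for each member $y$. Further updates preserve this property.

*Adding one vector.* Let $U$ be a connected region. Suppose that a word $W$ in $U$ erases a family in $\mathbb R^U$ with at most $|U|-\Delta$ members. Let $\mathcal Y$ be the orthogonal complement of this family in $\mathbb R^U$. Since $W$ is invertible, Proposition 1(b) applies to $W\mathcal Y$. It gives a Euclidean unit vector $y\in\mathcal Y$ and a word $W'$ in $U$ with
$$\|W'Wy\|\le e^{-n}\|Wy\|\le e^{-n},\qquad|W'|\le O(n|U|)+C_G.$$
Thus $W'W$ erases a family with one more member.

*Recursion.* For a rectangle $U$ of cells, we build a word in $U$ that erases more than $|U|-\Delta$ orthonormal vectors of $\mathbb R^U$. Let $a_U\le b_U$ be the sides of the rectangle.

If $b_U\le h+1$, put $S_U=U$ and add the vectors one at a time.

Otherwise, cut the longer side in the middle by removing a strip $S_U$ of $h$ consecutive lines of cells. This leaves two rectangles $U_1,U_2$, each with at most half of the cells. By (G), no edge joins them. Let $W_1,W_2$ be their words.

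The word $W_1$ fixes every vector of $\mathbb R^{U_2}$, because each of its updates averages zeros. Hence $W_2W_1$ erases the union of the two families. At most $|S_U|+2\Delta$ further vectors then have to be added.

In both cases, $O(a_U\Delta)$ vectors are added at $U$.

*Length.* Start the recursion from $V$. The rectangles at depth $j$ are disjoint and satisfy $a_U\le\min(a,\sqrt{ab\,2^{-j}})$. Put $\Lambda=N\Delta a(1+\log(b/a))$. The total length is at most
$$O\Big(nN\Delta\sum_{j\ge0}\min\big(a,\sqrt{ab\,2^{-j}}\big)\Big)+C_G=O(n\Lambda)+C_G.$$

Fewer than $\Delta$ vectors are missing from an orthonormal basis of $\mathbb R^V$. Treat their images in turn with Proposition 1(a), until each has oscillation at most $e^{-n}$. This adds $O(nN\Delta)+C_G$ updates.

The final word multiplies all oscillations by at most $C_Ge^{-n}$, where $C_G$ does not depend on $n$. Lemma 8(b) with a large $n$ proves the claim. ∎

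## IV. Application to sensor networks

We compare these orders with fixed Poisson clocks, under which the $i_t$ are i.i.d. with arbitrary probabilities $p_i>0$. The *mean-square exponent* of such clocks is
$$\inf_{x(0)}\ \liminf_{t\to\infty}-\frac1t\log\mathbb E\,\mathrm{SE}(t).$$
We consider three families.

**Sensors on a line.** Place the sensors at $1,\dots,N$, and connect those at distance at most $k$, where $k$ is a large constant. Divide the line into intervals containing between $k/5$ and $k/2$ sensors. The network is thick and satisfies (G), with $\beta=1/11$, $h=6$, $a=1$ and $b=\Theta(N)$.

**Random Geometric Graphs.** Place $N$ uniform points in the unit square. Connect those within distance $r=\sqrt{r_0\log N/N}$, where $r_0>5$ is fixed. Divide the square into $b\times b$ cells with $b=\lceil\sqrt5/r\rceil$. Then (G) holds with $h=6$.

The number of points in a cell is binomial with mean $(r_0/5+o(1))\log N$. Since $r_0/5>1$, Chernoff's bound and a union bound show that all these numbers are $\Theta(\log N)$ with probability tending to one. On that event $\Delta=\Theta(\log N)$, and the network is thick with $\beta$ depending only on $r_0$.

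**A directed line.** Take $2k\ge6$ cells of $m$ nodes each, where $m$ is a large constant. A node of cell $j\le k$ is heard in cells $j-2,\dots,j+1$. A node of cell $j>k$ is heard in cells $j-1,\dots,j+2$. Indices outside $\{1,\dots,2k\}$ are ignored. This network is thick and satisfies (G), with $\beta=1/4$, $h=2$ and $a=1$.

**Proposition 2.** *For every choice of $(p_i)$, both the mean-square exponent and the constant $\kappa$ of [1] are*

*(a) $O(1/(Nb^2))$ on an undirected thick network satisfying (G) with $b\ge2$;*

*(b) at most $e^{-\Omega(N)}$ on the directed line, as $N\to\infty$ with $m$ fixed.*

The proof uses standard tools and is given in Appendix B. Together with Theorems 1 to 3, it yields the following exponents. The last column holds for almost every $x(0)$. Constants may depend on the fixed parameter of each family.

| Network | Fixed Poisson clocks, mean square | One periodic order | Best data-dependent order |
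|---|---|---|---|
| Line | $O(N^{-3})$ | $\Omega\big(1/(N\log N)\big)$ | $\Theta(1/N)$ |
| Random Geometric Graph, with high probability | $O(N^{-2}\log N)$ | $\Omega\big(N^{-3/2}/\sqrt{\log N}\big)$ | $\Theta(\log\log N/N)$ |
| Directed line | at most $e^{-\Omega(N)}$ | $\Omega\big(1/(N\log N)\big)$ | $O(1/N)$ |

On both lines, the periodic order is within a factor $O(\log N)$ of the best that any clock management can achieve.

## V. Comparison with existing works

### A. Comparison with analyses of Sum-Weight algorithms

Gerencsér and Gerencsér [4] express the almost sure rate of stationary updates through Lyapunov exponents. Gerencsér [5] extends the bound $\kappa$ of [1] to all times. Gerencsér and Kornyik [6] treat updates driven by a hidden Markov chain and use their bounds to improve protocols.

These works bound or characterize the rate of a given random process. Our theorems optimize over all orders of the BWGossip matrices. By Proposition 2, no tuning of fixed rates lets $\kappa$ approach the exponents of our periodic orders on the three families above. That proposition does not bound the almost sure exponent of Poisson clocks. Theorem 1 does bound it, as well as the exponent of the weight-driven rule of [1].

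### B. Comparison with other accelerations

For pairwise gossip on Random Geometric Graphs, optimizing the selection probabilities does not change the order of the averaging time [7]. Routing reduces the cost to about $N^{3/2}$ transmissions [8], and averaging along the routes reduces it to about $N$ [9]. If the matrices may be chosen freely, finite-time averaging is possible on every connected undirected graph [10]. These methods come with finite-time guarantees, which we lack, but they use other update rules.

The matrix $K_i$ is also a Gauss–Seidel step for $Ly=0$, with relaxation parameter $d_i/(d_i+1)<1$. The known rates for random and greedy orders [14], [15] depend on the conditioning of the system. The rate in Proposition 1(a) does not.

### C. Comparison with switched linear systems

The best data-independent and data-dependent rates correspond to the lower spectral radius and to the stabilizability radius [11] of the matrices $K_i$ on zero-sum vectors.

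The determinant bound in [12, Theorem 2] gives the ceiling $2\log(N\Delta)/(N-1)$ for the worst initial vector. Theorem 1 replaces $N$ by $2e\Delta$ inside the logarithm. Theorem 2 shows that the result has the right order on undirected thick networks.

Bochi and Morris [13] show that, in the absence of a dominated splitting, small perturbations of a set of matrices can bring its lower spectral radius arbitrarily close to the determinant bound. Clock management allows no perturbation of the matrices. In our construction, the fine control comes from choosing subsets of large neighborhoods.

## VI. Conclusion

On undirected thick networks, the best exponent that clock management can give BWGossip is $\Theta(\log\Delta/N)$ for almost every initial vector. Periodic orders that ignore the data come within a logarithm of this on thick lines of bounded degree. They also improve polynomially on the mean-square exponent of fixed Poisson clocks on Random Geometric Graphs with $r_0>5$.

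The results assume exact arithmetic and reliable links. The threshold $\Delta_0$ is large, and the value $r_0=4$ simulated in [1] is not covered. For periodic orders on Random Geometric Graphs, the best exponent remains open between $N^{-3/2}$ and $N^{-1}$, up to logarithms.

## Appendix A. Proofs of Lemmas 1 to 4

*Proof of Lemma 1.* By strong connectivity, $T$ has finite mean. Define $H_Xy$ by the first formula. Conditioning on the step at which the chain leaves $X$ gives the second.

Every update in $X$ fixes $H_Xy$, and the error $y-H_Xy$ vanishes outside $X$. Apply repeated sweeps to $1_X$. After $j$ sweeps, every node within distance $j$ of $V\setminus X$ has value less than one. Since the matrices are nonnegative, $N$ sweeps strictly contract all errors.

If $\Pi(v,X)\le q$ on $X$, each updated error is at most $q$ times the largest current error, and $\mathbb P_v[T>t]\le q^t$. ∎

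*Proof of Lemma 2.* Suppose that $\Pi(v,R)>0$. By (T1) and (T2), a chain of $h$ arrows leads from the cell of $v$ to a cell of $R$. Following it gives $\mathbb P_v[\xi_h\in F]\ge\beta^{h-1}\alpha$.

Cover the times to be counted by disjoint windows of $h$ consecutive times, each starting at the first such time not yet covered. By the strong Markov property, each window is the last with probability at least $\beta^{h-1}\alpha$. The expected number of windows is therefore at most $\beta^{1-h}/\alpha$. ∎

*Proof of Lemma 3.* For a node $v$ and a cell $Q$, consider the event that some $\zeta$ satisfies
$$\Big|\sum_{u\in\bar{\mathcal N}_v\cap Q}(\zeta_u-\mathbb E\zeta_u)\Big|>\delta^3\Delta.$$
By Hoeffding's inequality, its probability is at most $p=2\Delta\exp(-\Delta^{2/5}/(8M^2))$. It involves at most $\Delta$ variables, and each variable occurs in at most $\Delta$ such events.

The Local Lemma states that events of probability at most $p$, each mutually independent of all but $D$ of the others, can all be avoided with positive probability if $ep(D+1)\le1$. Here $D\le\Delta^2$, so the condition holds by (T3).

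Taking $v\in Q$ gives the first estimate. For the second, each cell has arrows to at most $1/\beta$ cells. By (T2), $\bar{\mathcal N}_v$ therefore meets at most $\beta^{-h}$ cells. Sum over those in $R$, and divide by $|\bar{\mathcal N}_v|\ge\beta\Delta$. ∎

*Proof of Lemma 4.* Call a set *free* for a subspace if restriction to that set is onto. Some $S_0\subset U$ with $|S_0|=|S|$ is free for $\mathcal E$.

Let $u\in S_0$ and $u'\in U\setminus S_0$ satisfy $\Pi_{u'u}>0$, and put $X=U\setminus S_0$. For $y\in\mathbb R^U$, the value $(H_Xy)_{u'}$ is a linear combination of the values on $S_0$, with a positive coefficient on $y_u$. Hence $(S_0\setminus\{u\})\cup\{u'\}$ is free for $H_X\mathcal E$. Surjectivity is an open condition, so this set is also free for $W\mathcal E$ for some word $W$ in $U$.

We can thus slide an element of a free set along a reversed edge to an unoccupied node. The graph induced on $U$ is strongly connected. Take a simple reversed path from a node of $S_0\setminus S$ to a node of $S\setminus S_0$. Slide the last element on this path to its end, the preceding element to the place just vacated, and so on. This increases $|S_0\cap S|$ by one. Repeating the operation gives $S$. ∎

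## Appendix B. Proof of Proposition 2

Let $\lambda$ be the spectral radius of $\mathbb E[K]$ on zero-sum row vectors. By (1) and Jensen's inequality,
$$\mathbb E\,\mathrm{SE}(t)\ge N^{-2}\big\|z(0)^{\mathrm T}\mathbb E[K]^t\big\|_2^2.$$
So the mean-square exponent is at most $-2\log\lambda$.

Put $J=\mathbf 1\mathbf 1^{\mathrm T}/N$. By definition, $e^{-\kappa}$ is the spectral radius of $\mathbf R=((I-J)\otimes(I-J))\,\mathbb E[K\otimes K]$. The quantity $\mathbb E\|(I-J)P(t)\|_F^2$ is a sum of entries of $\mathbf R^t$ [1, Section III-C]. By Jensen's inequality it is at least $\lambda^{2t}$. Thus $\kappa\le-2\log\lambda$ as well, and it remains to bound $1-\lambda$.

(a) We have $\mathbb E[K]=I-\operatorname{diag}(q_i)L$ with $q_i=p_i/(d_i+1)$. This matrix is self-adjoint for the weights $1/q_i$. For every nonconstant $f$,
$$1-\lambda\le\frac{f^{\mathrm T}Lf}{\min_{\alpha}\sum_i(f_i-\alpha)^2/q_i}.$$
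Let $f_i\in\{1,\dots,b\}$ be the second index of the cell of $i$. The numerator is at most $N\Delta h^2$.

For any $\alpha$, at least half of the cells have $|f-\alpha|\ge b/8$. They contain a set $S$ of at least $\beta N/2$ nodes. By the Cauchy–Schwarz inequality,
$$\sum_{i\in S}1/q_i\ge\beta\Delta\sum_{i\in S}1/p_i\ge\beta\Delta|S|^2.$$
Hence $1-\lambda=O(1/(Nb^2))$.

(b) Run the Markov chain with matrix $\mathbb E[K]$, and let $j$ be the index of its current cell. The chain either stays put or takes a step of $\Pi$.

For $3\le j\le k$, a step of $\Pi$ multiplies $2^j$ by $15/16$ on average. For $j\le2$, it increases $2^j$ by at most $1$ on average. By optional stopping, the mean time to reach the right half from cell $1$ is at least $2^{k+1}-2\ge2^k$. The symmetric statement holds from cell $2k$.

We now use Kemeny's identity [20]. Consider an irreducible chain with stationary law $\varpi$ and eigenvalues $1,\lambda_2,\dots,\lambda_N$. Let $m_{uv}$ be its mean hitting times, with $m_{uu}=0$. Then, for every $u$,
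$$\sum_v\varpi_v\,m_{uv}=\sum_{l=2}^N\frac1{1-\lambda_l}.$$
One half of the line has stationary mass at least $1/2$. Take $u$ at the far end of the other half. The left side is then at least $2^{k-1}$, so $|1-\lambda_l|\le N2^{1-k}$ for some $l$. Since $N=2km$, this gives $1-\lambda\le e^{-\Omega(N)}$. ∎
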